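\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\BPD}{\mathrm{BPD}}
\newcommand{\GPD}{\mathrm{GPD}}
\newcommand{\CP}{\mathrm{C}_{=}\mathrm{P}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Half of All Policies: A Short Proof that\\ Bad-Policy Density is Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding the best policy of a known Markov decision process is easy. Counting the bad ones is hard. How little does it take to see why? We show that one symmetry suffices. If reversing every action negates a policy's value, then exactly half of the policies have value at most zero, unless some policy has value exactly zero. This gives a one-paragraph proof of the theorem of Abel et al.\ that testing the value of the \textit{bad-policy density} is NP-hard. The same identity yields \#P-hardness of computing the density. We close with a short proof of their conditional approximation theorem.
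\end{abstract}

\section{Introduction}

Some Markov Decision Processes (MDPs) are much easier to learn in than others, and many quantities have been proposed to explain the difference \citep{conserva2022}. Among the most elementary is the Bad-Policy Density (BPD) of \citet{abel2021}: the chance that a uniformly random deterministic policy fails to beat a given value. Their main theorem says that it is NP-hard to decide whether the BPD equals a given number. Their second theorem says that, with access to certain samplers, the density of good policies can be estimated to small relative error.

In this paper, we give a simpler proof of the main theorem. We choose an MDP whose policy values are symmetric about zero, so that its BPD is known in advance to be $1/2$ plus half the probability of a tie at zero. Asking whether the BPD is $1/2$ then solves \textsc{Partition}. The only outside fact used is that \textsc{Partition} is NP-complete.

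\paragraph{Previous Hardness Proofs.} The only earlier proof we know is that of \citet{abel2021}. It encodes \textsc{SubsetSum} in a stochastic MDP, converts a count of policies into a count of subsets, evaluates the BPD just above and just below the target, and subtracts. The subtraction needs the two densities as numbers. As written, that argument therefore applies to an algorithm that \textit{returns} the BPD, whereas the theorem concerns one that only \textit{confirms or rejects} a proposed value. The step between the two is not automatic, since an equality test does not support binary search. Symmetry removes the perturbed thresholds, the subtraction and the counting, and it reaches the equality test directly.

Both of our ingredients have appeared elsewhere. \citet[Theorem~3]{mannor2011} encode \textsc{Partition} in a chain with rewards $\pm u_i$ to show that mean-variance optimization is hard, and we borrow that chain. \citet[Theorem~9]{freixas2008} pair each coalition with its complement to show, from \textsc{Partition}, that recognizing decisive weighted voting games is coNP-complete. They also note that exactly half of the coalitions in such a game win. Our contribution is to observe that this pairing, applied to the policies of that chain, proves the BPD theorem.

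\section{The Density and Its Problems}

Let $M=\langle \mc{S},\mc{A},R,T,\gamma\rangle$ be a finite MDP with start state $s_0$. A \textit{policy} is a map $\pi:\mc{S}\to\mc{A}$, and $V^\pi(s_0)$ is its expected discounted return. All input numbers are rationals written in binary. We allow $\gamma=1$ when every policy almost surely reaches an absorbing state with zero reward.

\begin{definition}[\citealp{abel2021}]
Given a threshold $\tau$, call $\pi$ \textbf{bad} if $V^\pi(s_0)\le\tau$ and \textbf{good} otherwise. For a uniformly random policy $\pi$, put
\[
\BPD_\tau(M):=\Pr[\pi\text{ is bad}],\qquad \GPD_\tau(M):=\Pr[\pi\text{ is good}].
\]
\end{definition}

\begin{definition}[\citealp{abel2021}]
On input $(M,\tau)$, the \textsc{BPD-Problem} asks for the number $\BPD_\tau(M)$. On input $(M,\tau,\kappa)$, the \textsc{BPD-Decision-Problem} asks whether that number equals $\kappa$.
\end{definition}

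\paragraph{Reductions.} As in the original proof, ``NP-hard'' refers to polynomial-time Turing reductions: a solver for the problem, used as a subroutine, decides an NP-complete problem in polynomial time. Our reduction makes one call and negates the answer, so it also gives coNP-hardness under many-one reductions.

\section{Analysis: Hardness from Symmetry}

We state three results: 1) the main theorem; 2) its counting version; 3) the approximation theorem. Appendix~\ref{app:proofs} contains the proofs, and the first of them uses neither of the others.

\subsection{Testing the BPD is NP-hard}

\begin{theorem}
\label{thm:hard}
For every fixed rational $\gamma\in(0,1]$, it is NP-hard to solve the \textsc{BPD-Decision-Problem}, even when $\tau=0$, $\kappa=1/2$, and $M$ is deterministic with two actions.
\end{theorem}

This contains Theorem~1 of \citet{abel2021}, whose instances are stochastic and undiscounted. It rests on the fact that any random variable $X$ that is symmetric about zero satisfies
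\[
2\Pr[X\le 0]=1+\Pr[X=0].
\]

\subsection{Counting Comes from the Same Identity}

The identity records how many ties there are, so it also gives the \#P-hardness that \citet{abel2021} state as a corollary. It locates the decision problem exactly as well. Recall that $\CP$ consists of the languages $\{y:f(y)=g(y)\}$, where $f\in\#\mathrm{P}$ and $g$ is an integer function computable in polynomial time.

\begin{proposition}
\label{prop:count}
The \textsc{BPD-Problem} is \#P-hard, and the \textsc{BPD-Decision-Problem} is $\CP$-complete under many-one reductions.
\end{proposition}

This explains the negated answer in our reduction. The decision problem is NP-hard under many-one reductions if and only if $\mathrm{NP}\subseteq\CP$, an inclusion that to our knowledge is unproved.

\subsection{Approximation Through Branching Factors}

Fix an order on the $n=|\mc{S}|$ states, so that a policy is a word in $\mc{A}^n$. Let $T_i$ be the set of policies whose first $i$ actions can be completed to a good policy. These are the \textit{$\tau$-quality $i$-controlled policies} of \citet{abel2021}.\footnote{They write ``value at least $\tau$'' when defining $T_i$, although $1-\BPD_\tau$ counts values strictly above $\tau$. We use the strict inequality in both places. The proof is unchanged if the weak one is used in both.} Their Theorem~2 is the following statement, with $\eps$ constant and $\delta$ inverse-polynomial.

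\begin{theorem}
\label{thm:approx}
Let $\eps,\delta\in(0,1)$. Given independent uniform samples from each nonempty $T_i$, one can estimate $\GPD_\tau(M)$ within a factor $1\pm\eps$, with probability at least $1-\delta$, in time polynomial in the input size, $1/\eps$ and $\log(1/\delta)$.
\end{theorem}

Like the original proof, ours uses a telescoping product in the manner of \citet{jerrum1986}. The original needs a nesting lemma for the $T_i$ and an injection that bounds each ratio from below. We instead count the leaves of the tree of prefixes of good policies by multiplying branching factors, in the spirit of \citet{knuth1975}. This tree has no dead ends, so every factor is at least one and neither lemma is needed.

\section{Discussion}

We end with an instance of the reduction and a question that it leaves open.

\paragraph{Two Small Chains.} Take an undiscounted chain whose three steps pay $\pm1$, $\pm2$ and $\pm4$. The eight action sequences have values $\pm1,\pm3,\pm5,\pm7$. Each opposite pair has one bad member, so $\BPD_0=1/2$. Now change the $4$ to a $3$. The values become $0,0,\pm2,\pm4,\pm6$. The partition $1+2=3$ creates a pair with two bad members, and $\BPD_0$ rises to $5/8$.

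\paragraph{Future Work.} \citet{abel2021} also suggest integrating the BPD over all thresholds. On a fixed interval containing all policy values, that integral depends only on the mean value of a random policy. The mean is zero in all of our chains, so hardness of the cumulative measure would need a different construction.

\appendix
\section{Proofs}
\label{app:proofs}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:hard}}]
Given integers $u_0,\dots,u_m$, the NP-complete problem \textsc{Partition} \citep{karp1972} asks whether $\sum_i x_iu_i=0$ for some signs $x_i\in\{-1,+1\}$.

Let $M$ have states $s_0,\dots,s_{m+1}$ and actions $\{-1,+1\}$. For $i\le m$, action $a$ moves from $s_i$ to $s_{i+1}$ and pays $a\,u_i\gamma^{-i}$. The last state is absorbing and pays nothing. This MDP can be written down in polynomial time, and a uniformly random policy $\pi$ has value
\[
X:=V^\pi(s_0)=\sum_{i=0}^m\pi(s_i)\,u_i .
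\]
The policy $-\pi$ is also uniform and has value $-X$. Hence
\begin{equation}
\label{eq:key}
2\,\BPD_0(M)=\Pr[X\le0]+\Pr[X\ge0]=1+\Pr[X=0].
\end{equation}
So the \textsc{Partition} instance has a solution if and only if $\BPD_0(M)\ne1/2$, which the single query $(M,0,1/2)$ decides.
\end{proof}

The remaining proofs use two standard facts about finite MDPs \citep{puterman1994}. The value of a policy is computable in polynomial time, by solving a linear system. So is the largest value of any policy, by linear programming, even if each state has its own set of allowed actions.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:count}}]
Counting solutions of \textsc{SubsetSum} is \#P-complete under parsimonious reductions (\citealp{hunt1998}; see \citealp[Section~2]{faliszewski2008}). That is, for each $f\in\#\mathrm{P}$ one can map an input $y$ in polynomial time to integers $u_1,\dots,u_m,t$ such that exactly $f(y)$ sets $I\subseteq\{1,\dots,m\}$ satisfy $\sum_{i\in I}u_i=t$.

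Put $u_0=\sum_{i=1}^m u_i-2t$ and build $M$ as above. A sign vector with $x_0=+1$ and $I=\{i\ge1:x_i=+1\}$ has
\[
\sum_{i=0}^m x_iu_i=2\Big(\sum_{i\in I}u_i-t\Big).
\]
Counting negations too, exactly $2f(y)$ of the $2^{m+1}$ sign vectors give zero. By \eqref{eq:key},
\[
\BPD_0(M)=\frac12+\frac{f(y)}{2^{m+1}}.
\]
Thus the BPD determines $f(y)$, and the query with $\kappa=1/2+g(y)/2^{m+1}$ is accepted exactly when $f(y)=g(y)$. This proves both hardness claims.

For membership in $\CP$, the number of bad policies is a \#P function: guess a policy and evaluate it. The decision problem compares this number with the polynomial-time computable target $\kappa|\mc{A}|^{|\mc{S}|}$. If that target is not a nonnegative integer, replace it by the unattainable count $|\mc{A}|^{|\mc{S}|}+1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:approx}}]
Call a word \textit{live} if it is a prefix of a good policy. To test this in polynomial time, allow only the prescribed action in each state that the word covers, and compare the optimal value with $\tau$. If the empty word is not live, return $0$. Otherwise let $L_i\ge1$ count the live words of length $i$. Since $L_0=1$,
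\[
\GPD_\tau(M)=\frac{L_n}{|\mc{A}|^n}=\frac1{|\mc{A}|^n}\prod_{i=0}^{n-1}\mu_i,
\qquad \mu_i:=\frac{L_{i+1}}{L_i}.
\]
A live word $w$ of length $i<n$ has some number $d(w)\in[1,|\mc{A}|]$ of live one-letter extensions, and $\mu_i$ is the mean of $d(w)$ over these words. In particular $\mu_i\ge1$. Each such word begins exactly $|\mc{A}|^{n-i}$ members of $T_i$, so truncating a uniform sample from $T_i$ gives a uniform live word of length $i$.

Let $\eta=\eps/(2n)$, and let $\hat\mu_i$ be the average of $d(w)$ over $k=\lceil|\mc{A}|^2\ln(2n/\delta)/(2\eta^2)\rceil$ independent such words. The inequality of \citet{hoeffding1963} for variables in $[0,|\mc{A}|]$ gives
\[
\Pr\big[|\hat\mu_i-\mu_i|>\eta\big]\le2e^{-2k\eta^2/|\mc{A}|^2}\le\delta/n .
\]
Because $\mu_i\ge1$, with probability at least $1-\delta$ every ratio $\hat\mu_i/\mu_i$ lies in $[1-\eta,1+\eta]$. Return $|\mc{A}|^{-n}\prod_i\hat\mu_i$. On that event, its ratio to $\GPD_\tau(M)$ lies between $(1-\eta)^n\ge1-\eps$ and $(1+\eta)^n\le e^{\eps/2}\le1+\eps$. The algorithm uses $nk$ samples and $1+nk|\mc{A}|$ liveness tests.
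\end{proof}

\end{document}
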